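# Decoupled Causal Discovery with Latent Confounders in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled causal discovery replaces conditional independence tests (CITs) with unconditional tests in a reweighted distribution. We prove that, with latent confounders, this change can reduce the cost of discovery from exponential to polynomial. Our algorithm recovers the nested Markov equivalence class of a hidden-variable DAG, which records both its conditional independences and its Verma constraints. Given an oracle for decoupled tests, it runs in polynomial time whenever the maximal arid graph has bounded in-degree. It assumes no functional form and no bound on the sizes of confounded components or Markov boundaries. In contrast, already at degree seven, any algorithm based on CITs or Markov boundary queries needs $\Omega(2^d)$ queries on $d$ variables, even to recover the coarser ordinary Markov equivalence class.

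## 1 Introduction

Causal discovery infers a graph from the constraints that an observed distribution satisfies, and most constraint-based methods find these constraints by CITs. Guan et al. (2026) propose a different primitive: reweight the distribution, then test for unconditional independence. Their algorithm assumes that there are no latent confounders and uses the primitive to find Markov boundaries (MBs). For a positive distribution, one MB can also be found with fewer than $d$ CITs. This leaves open whether decoupling can do anything that CITs cannot do at similar cost.

With latent confounders, reweighting exposes *Verma constraints*, which are not conditional independences. The difficulty is to find them. The standard weights depend on the unknown graph and can involve every variable, even when the graph is sparse.

In this paper, we show how to learn the weights and the graph together. Our main contributions are:

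- **A polynomial algorithm.** We give a sound and complete algorithm for the nested Markov equivalence class that is polynomial at bounded in-degree (Theorem 1). For discrete variables, this class determines every equality constraint of the hidden-variable model.
- **An exponential separation.** On graphs of degree seven, a deterministic algorithm restricted to CITs must perform all $\binom d2 2^{d-2}$ of them in the worst case (Theorem 2). Decoupling is thus exponentially more powerful even for the classical target of constraint-based discovery.

## 2 Related Work

FCI recovers the ordinary Markov equivalence class under latent confounding (Spirtes et al., 2000; Zhang, 2008). FCI+ does so with $O(d^{2k+4})$ CITs when the maximal ancestral graph (MAG) has degree $k$ (Claassen et al., 2013). Neither uses Verma constraints. Without confounding, Shiragur et al. (2024) and Franquesa Monés et al. (2026) save tests by growing an ancestral set. We adopt that plan, together with the root-picking recursion that He et al. (2015) use to count equivalent DAGs.

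Verma constraints go back to Robins (1986) and Verma and Pearl (1990), and their reading as independences after reweighting to Robins (1999). Tian and Pearl (2002) and Richardson et al. (2023) organize them into the nested Markov model, which Evans (2018) proves algebraically complete for discrete variables. Shpitser et al. (2018) introduce maximal arid graphs. Work on learning these models includes local score search (Shpitser et al., 2012) and a catalogue of four-variable classes (Shpitser et al., 2014). Van Ommen (2024) gives a randomized equivalence test for linear bow-free models. We know of no published analogue of FCI+ for nested models.

Our proofs borrow several devices. The carried sets below are the parametrizing sets of Evans (2018) and Hu and Evans (2020). Lemma A.1 adapts a parity construction of Evans (2021). The edge moves follow Chickering (1995) and Zhang and Spirtes (2005), and the essential graph is modelled on Hauser and Bühlmann (2012).

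## 3 Decoupled Discovery with Latent Confounders

We first show how decoupled tests certify a candidate graph (Section 3.1). We then construct the global graph (Section 3.2) and compare with CITs (Section 3.3). All proofs are in Appendix A.

An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. Vertices joined by $\leftrightarrow$ are *siblings*. The *in-degree* of $v$ is $|\mathrm{pa}(v)|+|\mathrm{sib}(v)|$. For a set $C$, the sets $\mathrm{pa}(C)$ and $\mathrm{sib}(C)$ are unions over $C$, and $\bar C=C\cup\mathrm{pa}(C)$. A set $A$ is *ancestral* if $\bar A=A$. We omit braces around singletons.

We write $G[W]$ for the induced subgraph and $G_W$ for the *latent projection*. The latter has $a\to b$ if $G$ has a directed path from $a$ to $b$ whose inner vertices lie outside $W$. It has $a\leftrightarrow b$ if $G$ has a path with arrowheads at $a$ and $b$ whose inner vertices are non-colliders outside $W$.

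### 3.1 Identifiability via Decoupling

**Definition 1 (Blocks and Carried Sets).** A *block* is a nonempty set $C$ connected by the bidirected edges of $G[C]$. The *districts* of a set are its maximal blocks. A *sink* of $C$ is a vertex of $C$ with no child in $C$. A block $C$ *carries* $B$ if
$$\mathrm{sinks}(C)\subseteq B\subseteq\bar C .$$

Every vertex of $\bar C$ is an ancestor of a sink of $C$. Hence a carrier of $B$ contains each vertex of $B$ that has no proper descendant in $B$. If carriers of $B$ and $B'$ intersect, their union carries $B\cup B'$. A carried set therefore has a largest carrier, written $C_G(B)$. We call $a$ and $b$ *adjacent*, or *neighbors*, if $\{a,b\}$ is carried.

**Definition 2 (Maximal Arid Graph).** An ADMG is a *MArG* if every block with at least two vertices has at least two sinks, and these are siblings whenever there are exactly two.

In a MArG, adjacency has its usual meaning. An edge $a\to b$ is carried by $\{b\}$ alone, and every carrier of $a\leftrightarrow b$ contains both ends.

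The *maximal arid projection* $G^\dagger$ has $a\to b$ if $a\in\mathrm{pa}(C)$ for a block $C$ whose only sink is $b$. Among the remaining pairs, it has $a\leftrightarrow b$ if some block has sinks exactly $a,b$.

**Definition 3 (Nested Markov Model).** The *intrinsic sets* form the smallest family that contains the districts of the vertex set $V$ and, with each member $C$ and each sink $v$ of $C$, the districts of $C\setminus v$. A positive density $p$ lies in $\mathcal N(G)$ if there are positive functions $q_C(x_{\bar C})$, one for each intrinsic $C$, such that
$$p=q_{[V]},\qquad \int q_C\,dx_v=q_{[C\setminus v]}\quad\text{for each sink $v$ of $C$}. \tag{1}$$
Here $q_{[S]}$ is the product of $q_C$ over the districts $C$ of $S$. Two graphs are *equivalent*, $G\sim H$, if $\mathcal N(G)=\mathcal N(H)$ for all state spaces.

This is the factorization form of the nested Markov property (Evans and Richardson, 2019; Richardson et al., 2023).

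**Definition 4 (Decoupled Test).** Fix an ordered set $W$ of variables. Start with $S=W$ and $q=p(x_W)$, and apply any sequence of two operations:

- *Sum out* $v\in S$: replace $(S,q)$ by $(S\setminus v,\int q\,dx_v)$.
- *Select* $C\subseteq S$: replace $(S,q)$ by $\big(C,\prod_{v\in C}q(x_v\mid x_{\{u\in S:\,u<v\}},x_{W\setminus S})\big)$.

Finally choose $w\in W\setminus S$. The test *accepts* if $q$ does not depend on $x_w$.

*Remark 1.* Weight $p(x_W)$ by $q\prod_{u\in W\setminus S}p(x_u)/p(x_W)$. The variables outside $S$ become mutually independent, and the test asks whether $X_w$ is then independent of all the others. Selecting only the last variable gives a decoupled distribution of Guan et al. (2026). Selecting $\{2,4\}$ from $\{1,2,3,4\}$ and summing out $2$ gives the Verma functional $\sum_{x_2}p(x_2\mid x_1)p(x_4\mid x_1,x_2,x_3)$.

Let $P$ be the margin on $V$, with $|V|=d$, of a DAG model with arbitrary latent variables. The *true graph* $G$ is the maximal arid projection of the latent projection of that DAG.

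**Assumption 1 (Positivity).** $P$ has a positive density with respect to a product measure.

**Assumption 2 (Nested Faithfulness).** If a decoupled test on $W$ accepts $P$, then it accepts every law in $\mathcal N(G_W)$ on finite state spaces.

Like ordinary faithfulness, Assumption 2 says that a test accepts only when the graph forces it to.

Our algorithm stores equivalence classes in the following normal form.

**Definition 5 (Essential Graph).** Let $z\leftrightarrow b$ in a MArG, and let $D$ be the district of $z$ in $\mathrm{pa}(b)\cup z$. The edge may be *oriented*, that is, replaced by $z\to b$, if
$$\mathrm{pa}(D)\subseteq\mathrm{pa}(b),\qquad \mathrm{sib}(D)\subseteq D\cup b\cup\mathrm{sib}(b). \tag{2}$$
A MArG is *reduced* if no edge can be oriented.

Given an ADMG $H$, orient edges of $H^\dagger$ until a reduced graph $R$ remains. Form a DAG $\vec R$ from the directed edges of $R$ by adding, for each vertex $c$, two new sources that point to all siblings of $c$. The *essential graph* $\mathcal E(H)$ consists of the bidirected edges of $R$ and the CPDAG of $\vec R$ restricted to the original vertices.

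**Proposition 1 (Normal Form).** *The essential graph is well defined and computable in polynomial time. Two ADMGs are equivalent if and only if their essential graphs coincide.*

A graph can have exponentially many intrinsic sets, so we check a candidate $H$ on $W$ with a short list of tests. Fix a topological order of $H$, and let $v$ be the last vertex of a nonempty set $B$. Select the district of $v$. While the current set has a sink outside $B$, sum it out and select the district of $v$ in what remains.

The final block $C$ contains every carrier of $B$, and $B$ is carried exactly when $B\subseteq\bar C$. If $B$ is not carried, choose $w\in B\setminus\bar C$ and call the resulting test $\tau^H_B$. We say that $H$ *passes* if $\tau_B^H$ accepts $P$ for every non-carried $B$ with $|B|\le5$. The *score* of $H$ is its number of carried sets of size at most five.

**Proposition 2 (Certification).** *Under Assumptions 1 and 2, every MArG equivalent to $G_W$ passes. A MArG on $W$ that passes carries every set of size at most five that $G_W$ carries. If it also has the same score as $G_W$, it is equivalent to $G_W$.*

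So if a list of MArGs contains a correct one, every passing member of least score is correct.

**Proposition 3 (Genericity).** *For each $G$ there is $n_0$ such that, on finite state spaces with at least $n_0$ points each, almost every law in $\mathcal N(G)$ satisfies Assumption 2.*

### 3.2 Global Graph Construction

Let $k\ge1$ bound the in-degree of $G$, and put $\ell=(k+1)^2+1$. If $k$ bounds the total degree, put $\ell=k+1$ instead. In both cases let $K=k+\ell+1$.

The algorithm maintains an ancestral set $A$ of $G$ and a MArG $F\sim G[A]$. Call $u\notin A$ *light* if it has at most $k$ neighbors in $G_{A\cup u}$. There are two subroutines.

**Extend$(F,T)$** learns $G_{A\cup T}$ for a set $T$ of at most $\ell+1$ light vertices. For each ordering of $T$, it adds the vertices one at a time as sinks. Each step lists polynomially many candidates (Lemma A.8) and keeps a passing one of least score. It returns a final graph of least score, and fails if no ordering yields one.

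**Split$(L,T)$** shrinks $L$ while keeping $A\cup L$ ancestral. For $T\subseteq L$, consider $\mathcal E(G_{A\cup T})$, and let $N_A(t)$ be the set of neighbors of $t$ in $A$. For $z,t\in T$, write $z\lhd t$ if
$$z\to t,\qquad\text{or}\qquad z-t\ \text{ and }\ N_A(t)\subseteq N_A(z).$$
Call $T$ *uniform* if it is strongly connected under $\lhd$. Otherwise let $T'\subsetneq T$ be a source strong component.

For an ADMG $J$ with a childless vertex $*$, define its *apparent parents* by
$$\rho(J)=\big\{z:\ \{z,*\}\text{ is carried, and }\{e,*\}\text{ is carried whenever }\{z,e,*\}\text{ is}\big\}.$$
Let $J_u$ arise from $G$ by adding a new vertex $*$ with the edge $u\to*$ and projecting onto $A\cup T\cup *$. Split returns
$$T'\cup\{u\in L\setminus T:\ \rho(J_u)\cap T\subseteq T'\}.$$
It computes $\lhd$ from Extend$(F,T)$ and $\rho(J_u)$ from Extend$(F,T\cup u)$.

**Algorithm 1: Learn$(A,F,U,j)$.** The initial call has $A=\emptyset$, $U=V$ and $j=0$.

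1. If $U=\emptyset$, return $F$. Otherwise, if $j>k$, fail.
2. Let $L$ be the set of $u\in U$ for which Extend$(F,u)$ succeeds and gives $u$ at most $k$ neighbors. Fail if $L=\emptyset$.
3. While some nonempty $T\subseteq L$ with $|T|\le\ell$ is not uniform, set $L\leftarrow\mathrm{Split}(L,T)$. Fail if a call to Extend fails here.
4. For each $s\in L$, run Learn$(A\cup s,\ \mathrm{Extend}(F,s),\ L\setminus s,\ j+1)$.
5. Let $F$ be a returned graph of least score. Fail if there is none.
6. Set $A\leftarrow A\cup L$ and $U\leftarrow U\setminus L$, and go to step 1.

Step 3 extracts ancestral information from small sets. When none is left, step 4 guesses a source of $L$. We show that each nested guess forces the next source to have one more neighbor, so the recursion has depth at most $k+1$.

**Theorem 1 (Soundness, Completeness and Polynomial Time).** *Suppose that Assumptions 1 and 2 hold and that $G$ has in-degree at most $k$. With an oracle for decoupled tests, Algorithm 1 returns a MArG equivalent to $G$, and hence $\mathcal E(G)$. Its running time and number of tests are at most $d^{\mathrm{poly}(k)}$. If $G$ has total degree at most $k$, both are at most $2^{O(k^4)}d^{O(k)}$.*

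*Remark 2.* By Lemma A.1, no set separates two neighbors of $G$. The degree of $G$ is therefore at most that of the MAG, and Theorem 1 covers the FCI+ setting without selection bias. Equivalent graphs imply the same conditional independences, so the output also gives the ordinary Markov equivalence class.

### 3.3 Separation from Conditional Independence Tests

**Theorem 2 (Exponential Separation).** *Let $M=\binom d2 2^{d-2}$. Consider recovering the ordinary Markov equivalence class under Assumptions 1 and 2 when $G$ has total degree at most seven. In the worst case, a deterministic algorithm needs $M$ CITs. A randomized algorithm with success probability $2/3$ needs $M/3$ CITs, or $M/(3d)$ queries for MBs relative to arbitrary subsets.*

By Theorem 1, polynomially many decoupled tests solve the same problem.

## 4 Discussion

Under latent confounding, decoupling identifies more than CITs do, and it can identify the same information exponentially faster. The graphs in Theorem 2 show why. They have at most one conditional independence, so CITs give no guidance about where to look. Yet all but $O(d)$ pairs satisfy a constraint after reweighting, and Algorithm 1 follows these constraints from one vertex to the next. Appendix C discusses the limitations.

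## A Omitted Proofs

A law is *generated by* an ADMG if it is the observed margin of the DAG in which each bidirected edge is replaced by a latent common cause. We use four groups of published facts.

- **(F1)** A positive margin of a DAG model lies in the nested model of the latent projection. Adding edges enlarges the nested model. On a law in $\mathcal N(H)$, with a topological order, summing out sinks and selecting districts produces the kernels $q_{[S]}$ (Tian and Pearl, 2002; Richardson et al., 2023).
- **(F2)** $H^\dagger$ is a MArG equivalent to $H$ (Shpitser et al., 2018). By its definition, it keeps all directed edges, has the same ancestral relations, and commutes with restriction to ancestral sets.
- **(F3)** On finite state spaces, $\mathcal N(H)$ is cut out of the positive simplex by polynomial equations and is a polynomial image of an open Euclidean set. The laws generated by $H$ have the same Zariski closure as $\mathcal N(H)$, and their latent variables may be taken finite (Evans and Richardson, 2019; Evans, 2018; Rosset et al., 2018).
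- **(F4)** Two DAGs with the same skeleton and v-structures are linked by covered reversals of only the edges on which they differ. A CPDAG has no partially directed cycle. The vertices of an undirected component have the same parents in the CPDAG, and no v-structure uses an undirected edge. A member of the class with prescribed orientations can be found in polynomial time if one exists (Chickering, 1995; Andersson et al., 1997; Dor and Tarsi, 1992).

In Lemmas A.1–A.7, $G$ and $H$ are arbitrary ADMGs on a common vertex set.

### A.1 Tests and Carried Sets

Let $\pi$ be the product law on bits with $\pi(x_v=1)=1/5$. Put $\phi(1)=2$ and $\phi(0)=-1/2$, so that $\phi$ has moments $0,1,3/2$. The functions $\phi_B=\prod_{v\in B}\phi(x_v)$ form an orthonormal basis.

**Lemma A.1 (Two-Set Laws).** *Let $C_1,C_2$ carry $B_1,B_2$ in $G$. For small $t_1,t_2\ge0$, the graph $G$ generates*
$$\pi\cdot\big(1+t_1\phi_{B_1}+t_2\phi_{B_2}+\mathbf 1\{C_1\cap C_2=\emptyset\}\,t_1t_2\phi_{B_1}\phi_{B_2}\big).$$

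*Proof.* For $i=1,2$, put independent uniform signs on the edges of a bidirected spanning tree of $C_i$. Since $B_i\triangle C_i\subseteq\mathrm{pa}(C_i)$, we can write
$$\phi_{B_i}/\phi_{C_i}=\prod_{v\in C_i}g_{iv}(x_{\mathrm{pa}(v)}).$$
For $v\in C_i$, let $f_{iv}$ be $t_i^{1/|C_i|}\phi(x_v)g_{iv}$ times the signs of tree $i$ at $v$. Put $f_{iv}=0$ otherwise. Give $v$ the mechanism $\pi(x_v)(1+f_{1v}+f_{2v})$.

Expand the product of the mechanisms and average over the signs. A term survives only if, for each $i$, it uses $f_{iv}$ at every vertex of $C_i$ or at none. It can use both families only when the blocks are disjoint. ∎

Call $G$ and $H$ *compatible* if they carry the same sets of size at most five and the following holds for nonempty sets of that size:

> **(C)** If $B_1,B_2$ have disjoint carriers in one graph and intersecting carriers in the other, then every $B$ with $B_1\triangle B_2\subseteq B\subseteq B_1\cup B_2$ is carried.

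**Lemma A.2 (Compatibility).** *If $H$ does not carry $B$, then $\tau_B^H$ accepts every law in $\mathcal N(H)$ and rejects $\pi(1+t\phi_B)$ for small $t>0$. If these tests, for $|B|\le5$, accept all binary laws in $\mathcal N(G)$, and the two scores are equal, then $G$ and $H$ are compatible.*

*Proof.* Acceptance on $\mathcal N(H)$ follows from (F1).

Write a binary law as $p=\pi(1+\sum_{X\ne\emptyset}h_X\phi_X)$. At each stage of the test,
$$q=\pi_S\Big(1+\sum_{X\in\mathcal F}h_X\phi_X+O(\|h\|^2)\Big),$$
where each member of the family $\mathcal F$ has its last vertex in $S$. Indeed, summing out $u$ deletes the members that contain $u$. The sequential conditional of $u$ retains the members whose last vertex is $u$, so selecting $C$ retains those whose last vertex lies in $C$. The set $B$ survives every step.

At the final stage, put $\Phi(p)=\mathbb E_\pi[\phi_B\,q/\pi_S]$. This function is smooth near $\pi$ and has linear part $h_B$. It vanishes whenever the test accepts, because $w\in B$. This proves the first statement.

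Under the further hypotheses, Lemma A.1 now shows that $H$ carries every small set that $G$ carries. Equal scores give the converse. Suppose that (C) fails for $B_1,B_2,B$. Then $\Phi$ vanishes at both
$$p_0=\pi(1+t\phi_{B_1}+t\phi_{B_2})\qquad\text{and}\qquad p_1=p_0+t^2\pi\phi_{B_1}\phi_{B_2}.$$
But $\Phi(p_1)-\Phi(p_0)=t^2(3/2)^{|B_1\cap B_2\cap B|}+O(t^3)$, a contradiction. ∎

In particular, equivalent graphs are compatible and carry the same sets of every size.

### A.2 Normal Form, Certification and Genericity

Call $b\to z$ *covered* if $\mathrm{pa}(z)=\mathrm{pa}(b)\cup b$ and $\mathrm{sib}(z)=\mathrm{sib}(b)$.

**Lemma A.3 (Moves).** *Orienting an edge of a MArG, or reversing a covered edge, gives an equivalent MArG.*

*Proof.* Let $G'$ arise from $G$ by orienting $z\leftrightarrow b$. By (2), if a block $C$ of $G$ contains $b$, then $C\setminus D$ is a block in both graphs.

*The result is a MArG.* It is acyclic since $\mathrm{pa}(z)\subseteq\mathrm{pa}(b)$. A block $C$ of $G'$ is a block of $G$, and it has the same sinks there unless it contains both $z$ and $b$. In that case its $G'$-sinks are the $G$-sinks of $C\setminus D$. This block has at least two vertices, because $b$ has no $G'$-sibling in $D$. So Definition 2 is inherited.

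For equivalence, let $G^+$ have both edges $z\to b$ and $z\leftrightarrow b$. By (F1), it suffices to convert a solution $(q_C)$ of (1) for $G^+$ into solutions for $G'$ and for $G$. Below, "intrinsic" refers to $G^+$. An intrinsic set that contains $b$ contains $D$, since $D\cup b$ is a block whose only sink is $b$.

*A solution for $G'$.* If an intrinsic $C$ is not a block of $G'$, its $G'$-districts are $D$ and $C\setminus D$. Deleting vertices of $C$ in reverse topological order, up to and including $b$, then shows that $D$ is intrinsic. Put $q_{C\setminus D}=q_C/q_D$. This leaves every product $q_{[S]}$ in (1) unchanged. Since $\bar D\subseteq\mathrm{pa}_{G'}(b)$, the new function has the required arguments, the sets $C\setminus D$ and $C$ have the same sinks, and $q_D$ involves none of these sinks. Dividing (1) for $C$ by $q_D$ gives (1) for $C\setminus D$.

*A solution for $G$.* The only new step is to delete $z$ from an intrinsic $C\ni b$ in which $z$ has no child other than $b$. Let $C^*$ be the district of $b$ in $C\setminus z$. It determines $C=C^*\cup D$. The other districts $E$ lie in $D\setminus z$. They are intrinsic, as one sees by deleting vertices up to $b$ and then deleting $z$. Define $q_{C^*}$ by
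$$\int q_C\,dx_z=q_{C^*}\prod_Eq_E .$$
It has the required arguments because $\bar D\setminus z\subseteq\mathrm{pa}_G(b)$.

A sink $v$ of $C^*$ is a $G^+$-sink of $C$ and occurs in no $q_E$. Integrating $q_C$ over $x_v$ and then over $x_z$ gives $q_{[C\setminus\{v,z\}]}$. The second integration uses (1) if $v=b$, and the definition just made otherwise. Dividing by $\prod_Eq_E$ gives (1) for $C^*$.

*Covered edges.* Replace a covered edge $b\to z$ by $b\leftrightarrow z$. A block that properly contains $\{b,z\}$ contains a common sibling of the two. It was therefore already a block, and it keeps its old sinks. So the new graph is a MArG. Its new edge satisfies (2) in both directions, with $D$ a singleton. ∎

A *$z$-witness* is a carried triple $\{z,e,y\}$ with $e,y$ non-adjacent. Then $z$ is a sink of every carrier, since otherwise $\{e,y\}$ would be carried. Write $\mathrm{In}[y]=y\cup\mathrm{pa}(y)\cup\mathrm{sib}(y)$.

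**Lemma A.4 (Local Alternative).** *Let $z\leftrightarrow y$ in a MArG $G$. Suppose that $y$ is not an ancestor of $z$, that no child of $y$ is a sibling of $z$, and that no $z$-witness contains $y$. Then $C=C_G(\{z,y\})$ satisfies*
$$\bar C\subseteq\mathrm{In}[y],\qquad\mathrm{sib}(C)\setminus C\subseteq\mathrm{sib}(y).$$
*Moreover, some edge $s\leftrightarrow y$ can be oriented towards $y$ with $D\subseteq C$.*

*Proof.* For $a\in\bar C\cup\mathrm{sib}(C)$ other than $z,y$, the set $\{z,y,a\}$ is carried by $C$ or by $C\cup a$. So $a$ is adjacent to $y$.

A vertex of $\bar C$ is an ancestor of $z$ or $y$, so it is not a child of $y$. This gives $\bar C\subseteq\mathrm{In}[y]$. By maximality of $C$, also $\mathrm{pa}(C)\setminus C\subseteq\mathrm{pa}(y)$.

A vertex $a\in\mathrm{sib}(C)\setminus C$ is not a parent of $y$, again by maximality. If $y\to a$, then the sinks of $C\cup a$ are $z$ and $a$. This forces $z\leftrightarrow a$, which is excluded. So $a\in\mathrm{sib}(y)$.

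Let $S=C\cap\mathrm{sib}(y)$. For $s\in S$, let $D_s\subseteq C$ be the district of $s$ in $\mathrm{pa}(y)\cup s$. It satisfies the sibling condition in (2), and $\mathrm{pa}(D_s)\subseteq\mathrm{pa}(y)\cup S$. If no such edge can be oriented, each $D_s$ has a parent $s'\in S$. Let $S_0$ be a cycle of the map $s\mapsto s'$. Then $y\cup\bigcup_{s\in S_0}D_s$ is a block whose only sink is $y$, a contradiction. ∎

Taking a maximal path gives the following consequence.

> **(P)** Let $z\leftrightarrow b$ in a reduced $G$, with $b$ not an ancestor of $z$. Then some directed path of siblings of $z$ leads from $b$ to a vertex $y$ of a $z$-witness $\Omega$, possibly with $y=b$. The whole path lies in $C_G(\Omega)$.

**Lemma A.5 (Witness Rules).** *Let $G,H$ be compatible MArGs.*

**(a)** *Let $\Omega$ be a $b$-witness, and let $b\to c$ in $G$ with $c\in\overline{C_G(\Omega)}$. Then $b\to c$ in $H$, and $c\in\overline{C_H(\Omega)}\setminus C_H(\Omega)$.*

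*In the remaining parts, $z\to b$ in $H$, while this edge has an arrowhead at $z$ in $G$.*

**(b)** *If $\{z,e,y\}$ is a $z$-witness, then $b\notin\{e,y\}$ and $\{b,e,y\}$ is a $b$-witness. Every other $G$-parent or $G$-sibling of $z$ is adjacent to $b$.*

**(c)** *Let $b\to y_1\to\dots\to y_m$ in $G$, where all $y_i$ are $G$-siblings of $z$ and $y_m$ lies in a $z$-witness. Then the hypothesis of (a) holds for some $\Omega$ and some $c=y_i$.*

**(d)** *Under the hypothesis of (a), no $G$-carrier of $\{z,b,c\}$ contains $b$.*

**(e)** *If $z\leftrightarrow b$ in $G$, then no directed path of $G$-siblings of $z$ leads from $b$ to a vertex of a $z$-witness.*

*Proof.* (a) Write $\Omega=\{b,e,y\}$. As $b$ is a sink of $C_G(\Omega)$, the sets $\Omega\cup c$ and $\{b,c\}$ have the disjoint $G$-carriers $C_G(\Omega)$ and $\{c\}$. By (C) with $B=\{e,y\}$, their largest $H$-carriers $C_1,C_2$ are disjoint.

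Suppose $c\in C_1$. Then $c\to b$ in $H$ and $C_2=\{b\}$. But then $C_H(\Omega)$ carries $\Omega\cup c$, so $b\in C_1$, a contradiction. Hence $c\notin C_1$, and $C_1$ carries $\Omega$. It follows that $b\in C_1$, so $b\notin C_2$ and $b\to c$ in $H$. The last claim follows since $c\in\bar C_1$ and $b$ is a sink of $C_H(\Omega)$.

(b) Let $\Omega=\{z,e,y\}$. By (a) with the graphs exchanged, $b\notin\overline{C_H(\Omega)}$. So $b\notin\Omega$, and the sets $\Omega$ and $\{z,b\}$ have disjoint carriers in $H$. In $G$ their carriers contain $z$. By (C), $\{b,e,y\}$ is carried. A parent or sibling $u$ of $z$ not adjacent to $b$ would give the excluded witness $\{z,u,b\}$.

(c) By (b), there is a $b$-witness $\Omega\ni y_m$, and each $y_i$ is a child or a sibling of $b$. Let $c$ be the last child. The later vertices are siblings of $b$ on a directed path to $y_m$, so they lie in $C_G(\Omega)$. Thus $c\in\overline{C_G(\Omega)}$.

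(d) Write $\Omega=\{b,e,y\}$, and put $B_1=\{z,b,c\}$ and $B_2=B_1\cup\Omega$. A $G$-carrier of $B_1$ that contains $b$ gives intersecting $G$-carriers of $B_1$ and $B_2$. By (a), $C_H(\Omega)$ carries $B_2$. By (C) with $B=\{e,y\}$, it meets $C_H(B_1)$. The latter block contains $c$, because $z\to b\to c$ in $H$. Each of $z,b,c$ has a child in the union of the two blocks. This union therefore carries $\{e,y\}$, a contradiction.

(e) A path of length zero is excluded by (b). Otherwise take $c$ from (c). Then $\{z,b,c\}$ is a block of $G$ and carries itself, contrary to (d). ∎

**Lemma A.6 (Rigidity).** *Let $G,H$ be compatible reduced MArGs. They have the same bidirected edges. If $b\to z$ in $G$ and $z\to b$ in $H$, then $\mathrm{sib}(z)=\mathrm{sib}(b)$.*

*Proof.* *Bidirected edges.* Suppose that $z\leftrightarrow b$ in $G$ and $z\to b$ in $H$. By (P) and Lemma A.5(e), $b$ is an ancestor of $z$ in $G$.

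Let $C=C_G(\{z,b\})$. A directed path from $b$ to $z$ leaves $C$, because $b$ is a sink of $C$. Let $c$ be its last vertex outside $C$, so that $C$ carries $\{z,b,c\}$. By Lemma A.5(b), $c$ is adjacent to $b$. Maximality of $C$ and acyclicity give $b\to c$.

Now apply (P) with the two ends exchanged. It gives a $b$-witness $\Omega$ with $z\in C_G(\Omega)$, and hence $C\subseteq C_G(\Omega)$. This contradicts Lemma A.5(d). By symmetry, the bidirected edges agree.

*Reversed edges.* We first show:

> $(\ast)$ No sibling $u$ of $z$ is a child of $b$ in $H$.

Otherwise (P) in $H$ gives a $z$-witness $\Omega$ with $u\in C_H(\Omega)$. Lemma A.5(a) then gives $z\to b$ in $G$, a contradiction.

Now let $c\in\mathrm{sib}(z)\setminus\mathrm{sib}(b)$. By Lemma A.5(b), $c$ is adjacent to $b$.

Suppose $b\to c$ in $G$. By $(\ast)$ this edge is also reversed in $H$, so $z$ and $c$ play symmetric roles. We may assume that $c$ is not a $G$-ancestor of $z$. Then (P) and Lemma A.5(c),(a) produce a sibling of $z$ that is a child of $b$ in $H$. This contradicts $(\ast)$.

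Suppose $c\to b$ in $G$. Then (P) gives a $c$-witness $\Omega=\{c,e,y\}$ with $z\in C_G(\Omega)$. By Lemma A.5(a), $c\to b$ in $H$ and $b\in\overline{C_H(\Omega)}\setminus C_H(\Omega)$. Consider the sets $\{c,b,z\}$ and $\Omega\cup\{b,z\}$. In $G$ they have the intersecting carriers $\{c,z\}$ and $C_G(\Omega)$. In $H$ they have the disjoint carriers $\{b\}$ and $C_H(\Omega)\cup z$. By (C), $\{e,y\}$ is carried, a contradiction.

So $\mathrm{sib}(z)\subseteq\mathrm{sib}(b)$, and the converse follows by symmetry. ∎

**Proof of Proposition 1.** Let $R,R'$ be compatible and reduced. By Lemma A.6, $\vec R$ and $\vec R'$ have the same skeleton. Suppose that $x\to z\leftarrow b$ is a v-structure of $\vec R$ and that $z\to b$ in $R'$. Then $\mathrm{sib}(z)=\mathrm{sib}(b)$, so $x$ is neither a new source nor a sibling of $b$. Thus $x$ and $b$ are non-adjacent in $R$, contrary to Lemma A.5(b). By symmetry, the two DAGs have the same CPDAG.

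Conversely, if the bidirected edges and the CPDAGs agree, (F4) links $\vec R$ to $\vec R'$ by covered reversals. The new sources make these covered in our sense, so $R\sim R'$ by Lemma A.3.

Thus, for reduced graphs, compatibility, equivalence and equality of essential graphs are the same relation. The general case follows from (F2) and Lemma A.3. Largest carriers are computed by the deletion procedure of Section 3.1, and there are at most $\binom d2$ orientations, so the construction takes polynomial time. ∎

Applying this to reduced forms, the hypotheses of Lemma A.2 imply $G\sim H$. In particular, two graphs are equivalent if their binary models are equal. They are also equivalent if one is a subgraph of the other and they carry the same sets.

**Lemma A.7 (Projection).** *A subset of $W$ carried by $G$ is carried by $G_W$. If $G\sim H$, then $G_W\sim H_W$.*

*Proof.* If $G$ carries $B\subseteq W$, the $W$-margin of $\pi(1+t\phi_B)$ lies in $\mathcal N(G_W)$ by Lemma A.1 and (F1). So $G_W$ carries $B$ by Lemma A.2.

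A binary law generated by $G_W$ is the margin of a law generated by $G$ on finite state spaces: let the vertices outside $W$ store and relay the required values. By (F3), the latter law lies in the Zariski closure of the laws generated by $H$. Its margin therefore satisfies the equations of $\mathcal N(H_W)$. By (F3) and symmetry, the binary models of $G_W$ and $H_W$ are equal. ∎

From now on $G$ is the true graph.

**Proof of Proposition 2.** By (F1), (F2) and Lemma A.7, the $W$-margin of $P$ lies in $\mathcal N(G_W)$. So every equivalent MArG passes. If $H$ passes, Assumption 2 says that its tests accept all binary laws in $\mathcal N(G_W)$. The remaining claims follow from Lemmas A.1 and A.2 and the paragraph before Lemma A.7. ∎

**Proof of Proposition 3.** There are finitely many distinct tests, and acceptance by each is a system of polynomial equations. Suppose that a test rejects some law in $\mathcal N(G_W)$ on finite state spaces. By (F3), it rejects a positive law generated by $G_W$. As in Lemma A.7, this is the margin of a law generated by $G$ on finite state spaces. Splitting states at random preserves rejection, so such a law exists on all larger state spaces.

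On these spaces, the equations do not vanish identically on $\mathcal N(G)$. In the polynomial parametrization of (F3), they therefore hold on a null set. Take the union over all tests. ∎

### A.3 Soundness and Completeness of Algorithm 1

**Lemma A.8 (Adding a Sink).** *Given a MArG $F$ and a new vertex $v$, one can list $d^{O(K^4)}$ MArGs of in-degree at most $K$ with the following property. Every MArG $J$ of in-degree at most $K$, with $v$ childless and $J-v\sim F$, is equivalent to a listed graph. With total degree in place of in-degree, $2^{O(K^4)}d^{K}$ graphs suffice.*

*Proof.* Orient edges of $J$ not incident to $v$ for as long as possible. Put $F'=J-v$, and reduce $F'$ further to $R$. Call an edge *soft* if it is $z\leftrightarrow b$ in $F'$ and $z\to b$ in $R$. We show that the soft edges are few and lie near $v$.

For a soft edge, take a maximal directed path of siblings of $z$ in $F'$, from $b$ to some $y$. Since $R$ is acyclic, $y$ is not an ancestor of $z$. By Lemma A.5(e), no $z$-witness of $F'$ contains $y$. Lemma A.4 therefore applies to $C=C_{F'}(\{z,y\})$, which contains $z$ and $b$. The orientation that it provides is possible in $F'$ but not in $J$. Hence $C$ contains a sibling $x$ of $v$.

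Suppose that two such pairs $(C,y)$ and $(C',y')$ share $x$. Follow a bidirected path in $C'$ from $x$ to $y'$. If it stays in $C$, then $y'\in\mathrm{In}[y]$. Otherwise its first vertex outside $C$ is a sibling of $y$, so $y\in\mathrm{sib}(C')\subseteq\mathrm{In}[y']$. The vertices $y$ associated with a given $x$ thus form a clique. It has at most $K+1$ members, as one sees from its topologically last vertex.

Consequently, some set $Y$ of $O(K^3)$ vertices, all within distance two of $\mathrm{sib}(v)$, contains $\mathrm{sib}(v)$ and both ends of every soft edge.

Enumerate the edges at $v$, the set $Y$, the parent sets of its members in $R$, and the soft edges. For each choice, use (F4) to find a member $R'$ of the class represented by $\mathcal E(F)$ with these parent sets. Make the chosen edges bidirected and attach $v$. Keep the result if it is a MArG that obeys the degree bound.

For the correct choice, $R$ and $R'$ are linked by covered reversals of edges with both ends outside $Y$. Such vertices have the same parents and siblings in $J$ as in $R$. So the same reversals are covered in $J$, and they turn $J$ into the listed graph. Neither kind of move increases the maximum in-degree.

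There are $d^{O(K^4)}$ choices. If the total degree is at most $K$, take $Y$ to be the whole ball of radius two. Only $2^{O(K^4)}$ choices then remain once the neighbors of $v$ are fixed. ∎

**Corollary A.1 (Correctness of Extend).** *Let $A$ be ancestral and $F\sim G[A]$. If $T$ consists of at most $\ell+1$ light vertices, then Extend$(F,T)$ returns a graph equivalent to $G_{A\cup T}$. Step 2 selects exactly the light vertices of $U$.*

*Proof.* Order $T$ topologically and put $W_i=A\cup\{t_1,\dots,t_i\}$. In $(G_{W_i})^\dagger$ the vertex $t_i$ is childless, and deleting it leaves $(G_{W_{i-1}})^\dagger$. By Lemma A.7, each $t_j$ has at most $k$ neighbors in $A$. The relevant degree is therefore at most $K$. Lemma A.8 and Proposition 2 now apply at every step of this ordering, and Proposition 2 applies to the final comparison.

If $u$ is not light, Proposition 2 shows that every passing graph gives it more than $k$ neighbors. ∎

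**Lemma A.9 (Monotonicity of Apparent Parents).** *Let $J'$ arise from an ADMG $J$ by adding edges at $*$, which is childless in both graphs. Then $\rho(J)\subseteq\rho(J')$.*

*Proof.* Let $z\in\rho(J)$, and put $C=C_J(\{z,*\})$ and $C_0=C_J(\{*\})$. Work first in $J$. By the definition of $\rho$, every vertex of $\bar C\cup\mathrm{sib}(C)$ other than $*$ is adjacent to $*$. For any neighbor $a$ of $*$, either $a\in\mathrm{pa}(C_0)$, or some block $C_a$ has sinks exactly $a,*$. Maximality of $C$ decides between these cases:

- if $a\in\mathrm{pa}(C)\setminus C$, then $a\in\mathrm{pa}(C_0)$;
- if $a\in\mathrm{sib}(C)\setminus C$, then $C_a$ exists.

Let $C'$ carry $\{z,e,*\}$ in $J'$. We must show that $J'$ carries $\{e,*\}$. This is clear if $e\in\bar C$. Otherwise put
$$C''=(C'\setminus C)\ \cup\ C_0\ \cup\bigcup_{a\in(C'\setminus C)\cap\mathrm{sib}_J(C)}C_a .$$
Each district of $C'\setminus C$ is joined to $*$ directly or through some $C_a$, so $C''$ is a block of $J'$.

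A vertex of $C'\setminus C$ with a child in $C$ has a child in $C_0$. This covers $z$ if $z\notin C$. Hence the sinks of $C''$ lie in $\{e,*\}$. Finally, $e$ lies in $C'\setminus C$, is a parent of that set, or is a $J'$-parent of $*$. So $C''$ carries $\{e,*\}$. ∎

**Lemma A.10 (Correctness of Split).** *Let $A$ and $A\cup L$ be ancestral, let $F\sim G[A]$, and let all vertices of $L$ be light. If $T\subseteq L$ is not uniform and $|T|\le\ell$, then Split returns a nonempty $Q\subsetneq L$ with $A\cup Q$ ancestral.*

*Proof.* Adding $u\to*$ preserves equivalence, since it multiplies each law by an arbitrary kernel of $x_*$ given $x_u$. By Corollary A.1 and Lemma A.7, Split therefore computes $\lhd$ and each $\rho(J_u)$ correctly. Since $Q\cap T=T'$, the set $Q$ is nonempty and proper.

Put $H=G_{A\cup T}$. For $t\in T$, let $H^t$ be $H$ with a new vertex $*$ whose parents are $\mathrm{pa}(t)$ and whose siblings are $\mathrm{sib}(t)\cup t$.

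*Claim: if $z\in\rho(H^t)\cap T$ and $z\ne t$, then $z\lhd t$.*

Replacing $*$ by $t$ in a carrier of $\{z,*\}$ gives an $H$-carrier $C$ of $\{z,t\}$ that contains $t$. In particular, $z$ and $t$ are adjacent.

In $(H^t)^\dagger$, orient edges towards $*$ for as long as possible. By Lemma A.4, each remaining sibling $a$ of $*$ has an $a$-witness that contains $*$. Since $z\in\rho(H^t)$, the resulting graph has $z\to*$.

Adding $*\to t$ to $H^t$ also gives an equivalent graph. Indeed, suppose that a block containing $t$ carries $B$ in the larger graph. Add $*$ to this block if $*\in B$, and remove $*$ otherwise. The result carries $B$ in $H^t$, so the carried sets agree.

Thus $\mathcal E(H^t)$ has $z\to*$ or $z-*$, and it has $*\to t$ or $*-t$. If both edges are undirected, then $z$ and $t$ lie in one undirected component, so $z-t$. In every case, some graph equivalent to $H^t$ contains $z\to t$ or $z\to*\to t$. Projecting out $*$ gives a graph equivalent to $H$ with $z\to t$. Hence $\mathcal E(H)$ has $z\to t$ or $z-t$.

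Suppose that $z-t$ and $a\in N_A(t)\setminus N_A(z)$. Since $A$ is ancestral, every $H$-carrier of $\{a,t\}$ contains $t$. Its union with $C$ shows that $\{t,a,z\}$ is a $t$-witness. But two reduced members of the class orient $z-t$ in opposite ways, so Lemma A.5(b) excludes this witness. The claim follows.

Now let $u'\to u$ in $G$, with $u\in Q$ and $u'\notin A$. Then $u'\in L$.

- If $u\notin T$, then $J_{u'}$ is a subgraph of $J_u$.
- If $u\in T'$, then $J_{u'}$ is a subgraph of $H^u$.

In both cases the two graphs differ only at $*$. Lemma A.9, together with the definition of $Q$ or the claim, gives $\rho(J_{u'})\cap T\subseteq T'$. If $u'\notin T$, this says that $u'\in Q$. If $u'\in T$, then $u'\in\rho(J_{u'})$, so $u'\in T'\subseteq Q$. ∎

**Lemma A.11 (Progress of a Guess).** *Let $A$ and $A\cup L$ be ancestral, and let every nonempty subset of $L$ of size at most $\ell$ be uniform. Let $s$ be a source of $G[L]$, with neighbor set $N$ in $A$. Suppose that $A\cup s\subseteq A'\subsetneq A\cup L$, that $s'\in L\setminus A'$, and that $A'$ and $A'\cup s'$ are ancestral. Then $s'$ has more than $|N|$ neighbors in $A'$.*

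*Proof.* By (F4), a uniform set is connected, lies in one undirected component, and all its members have the same neighbors in $A$.

If $s'$ had no neighbor in $A'\setminus A$, then $A\cup\{s,s'\}$ would be ancestral with $s,s'$ non-adjacent. This pair would not be uniform. It therefore suffices to show that every vertex of $L$ is adjacent in $G$ to all of $N$. This is immediate if $|L|\le\ell$.

Otherwise order $L$ topologically, starting with $s$, and let $P_0$ be its first $k+1$ vertices. They are all adjacent to all of $N$. If $k$ bounds the total degree, this forces $N=\emptyset$, and we are done. If $k$ bounds the in-degree, it shows that each $a\in N$ has a child in $P_0$.

We prove two statements by induction over the initial segments $I\supseteq P_0$ of $L$:

1. Every vertex of $I$ is adjacent to all of $N$.
2. Every district $D$ of $G[A\cup I]$ has $|\bar D\cap L|\le k+1$.

Both hold for $P_0$. Let $w$ follow $I$, and let $D$ be its district in $G[A\cup I\cup w]$. By induction, $|\bar D\cap L|\le1+k(k+1)$. So $T=P_0\cup(\bar D\cap L)$ has at most $\ell$ vertices and is uniform.

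Projecting $G[A\cup I\cup w]$ onto $A\cup T$ hides no parent or sibling of $D$. Hence $D$ remains a district with the same parent sets, and the childless vertex $w$ keeps exactly the same neighbors. The neighbors of $s$ in $A$ are also unchanged. Uniformity now gives statement 1 for $w$.

Let $R$ be a reduced form of $(G_{A\cup T})^\dagger$, and let $\Gamma\supseteq T$ be the undirected component that contains $T$. All vertices of $\Gamma$ have the same siblings in $R$, and any such sibling lies in $T\cup N$. It cannot lie in $T\subseteq\Gamma$. It cannot lie in $N$, because each member of $N$ has a child in $T$. So $\Gamma$ has no siblings. Moreover, every $R$-child of $w$ lies in $\Gamma$, since a child in $N$ has in turn a child in $T$.

The set $\bar D$ is carried in $G_{A\cup T}$, and hence in $R$. Its $R$-carrier contains $w$ or a child of $w$, so it is a singleton $\{c\}\subseteq\Gamma$. By (F4), $c$ and its parents in $\Gamma$ form a clique. Thus $\bar D\cap L$ is a clique that contains $w$. Since $w$ has at most $k$ neighbors here, statement 2 follows. ∎

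**Proof of Theorem 1.** Every graph returned by any call passes, because it was produced by Extend.

Call a run of Learn *correctly guessed* if every guess leading to it was a source of the corresponding $G[L]$. We show, by induction on $|U|$, that such a run returns a graph equivalent to $G[A\cup U]$. At each visit to step 1 it maintains the following invariant:

- $A$ and $A\cup U$ are ancestral, and $F\sim G[A]$;
- every source of $G[U]$ has at least $j$ neighbors in $A$.

The second part is trivial for $j=0$. For $j>0$ it follows from Lemma A.11, applied in the calling run. Every edge from $A$ to $U$ has an arrowhead in $U$, so $U\ne\emptyset$ implies $j\le k$. Step 1 therefore does not fail.

By Corollary A.1, step 2 selects the light vertices, which include every source of $G[U]$. If $u'\to u$ in $U$, then $G_{A\cup u'}$ is a subgraph of $G_{A\cup u}$ after renaming $u'$ as $u$. So the parents in $U$ of a light vertex are light, and $A\cup L$ is ancestral. By Lemma A.10, step 3 preserves this and ends with a nonempty $L$ that satisfies the hypotheses of Lemma A.11.

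In step 4, at least one $s$ is a source of $G[L]$. By induction, its call returns a graph equivalent to $G[A\cup L]$. By Proposition 2, so is the graph chosen in step 5. Step 6 then restores the invariant with a smaller $U$.

The initial call therefore returns a graph equivalent to $G$. Its cost is bounded in Appendix B. ∎

### A.4 Exponential Separation

**Proof of Theorem 2.** Let $G_0$ on $\{1,\dots,d\}$ have the edges
$$i\to i+1,\qquad i\to i+2,\qquad i\leftrightarrow i+3$$
wherever both ends exist. For $1\le m<d$, obtain $G_m$ by deleting $m\to m+1$ and, if $m+4\le d$, adding $m\to m+4$. All degrees are at most seven. A block lies in one residue class modulo three and so contains no directed edge. Hence these graphs are MArGs.

Recall that no set separates two vertices joined by an *inducing path*, a path whose inner vertices are colliders and ancestors of an endpoint. The MAG joins exactly these pairs and has the same separations (Richardson and Spirtes, 2002).

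In each of our graphs, $i$ is an ancestor of $i+3$. Let $j<v$. If $j\equiv v\pmod 3$, then $j\leftrightarrow j+3\leftrightarrow\dots\leftrightarrow v$ is inducing. Otherwise $j$ has a child $j'\le v$ with $j'\equiv v\pmod 3$, and $j\to j'\leftrightarrow\dots\leftrightarrow v$ is inducing. The only exception is $(j,v)=(m,m+1)$ in $G_m$. So $G_0$ has no separation, and in $G_m$ only this pair can be separated.

The set $\{1,\dots,m-1\}$ separates the pair, because in $G_m[\{1,\dots,m+1\}]$ the vertex $m$ is neither in the district of $m+1$ nor a parent of it. No other set does:

- A set that contains a vertex beyond $m+1$ contains a descendant of $m+2$, and opens $m\to m+2\leftarrow m+1$.
- A set that omits some $j<m$ leaves the MAG path $m\leftarrow j\to m+1$ open.

After relabelling, each of the $M$ statements $a\perp\!\!\!\perp b\mid Z$ is thus the only separation of some MArG of degree at most seven. By Proposition 3 and (F3), these graphs generate laws on a common state space that satisfy both assumptions. Their conditional independences are exactly their separations. A statement about larger sets is always false here, since it would imply two statements about pairs.

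Run an algorithm on $G_0$. Until it asks about the one special statement, it receives the same answers on the corresponding graph. A deterministic algorithm must therefore ask all $M$ statements. A randomized one must ask each with probability at least $1/3$.

Finally, the MB of $t$ relative to a set $O$ is determined by the fewer than $d$ statements $t\perp\!\!\!\perp u\mid O\setminus\{t,u\}$. This gives the bound for MB queries. ∎

## B Computational Complexity

Let $\Lambda$ be the number of choices enumerated in Lemma A.8. Checking one candidate takes $O(d^5)$ tests and polynomial time. A call to Extend examines at most $(\ell+1)!\,(\ell+1)\Lambda$ candidates.

Each Split strictly shrinks $L$, and each pass through step 6 strictly shrinks $U$. One run of Learn therefore makes $d^{\ell+O(1)}$ calls to Extend and at most $d$ recursive calls. The recursion has depth at most $k+1$. These bounds also hold after wrong guesses. The total cost is
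$$d^{\,k+\ell+O(1)}\,(\ell+2)!\,\Lambda .$$

For in-degree $k$, we have $\ell,K=O(k^2)$ and $\Lambda=d^{O(K^4)}$, which gives $d^{O(k^8)}$. For total degree $k$, we have $\ell=k+1$, $K=2k+2$ and $\Lambda=2^{O(k^4)}d^{K}$, which gives $2^{O(k^4)}d^{4k+O(1)}$. This completes the proof of Theorem 1.

## C Limitations and Future Directions

**Finite samples.** As with FCI+ and the construction algorithm of Guan et al. (2026), our guarantee is stated for an oracle. The weights can involve many variables and have large variance, and we prove no polynomial sample bound. Proposition 3 gives genericity only for sufficiently large state spaces.

**Sparsity.** The degree bound concerns the maximal arid graph. This can be much sparser than the MAG, as Theorem 2 shows, but it can be denser than the latent projection. We have not optimized the exponents. Whether a bound on the number of parents alone suffices remains open.

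**Interpretation.** Every arrowhead of $\mathcal E(G)$ appears in every equivalent MArG, but a directed edge of $\mathcal E(G)$ may be bidirected in the true graph. Inequality constraints, which we do not use, can distinguish further graphs within a class. Selection bias and cycles are outside our setting.
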